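\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bh}{\mathbf h}
\newcommand{\HN}{\mathcal H_N}
\newcommand{\pen}{\operatorname{pen}}

\begin{document}
\title[A Martingale Proof of the PCO Oracle Inequality]{A Short Martingale Proof of the PCO Oracle Inequality for the Transition Density of a Diffusion Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the oracle inequality of Marie and Sacko (2025) for the penalized comparison to overfitting (PCO) method in transition density estimation. The known proof rests on a concentration inequality for U-statistics. The present one compares the selection criterion directly with the realized loss, and its only concentration tool is Doob's maximal inequality for real submartingales. The assumptions are unchanged, the constants are explicit, and the remainder $(1+\lambda)^3/N$ improves to $(1+\lambda)^2/N$.
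\end{abstract}
\maketitle
\noindent
{\bf Keywords:} Diffusion processes; Bandwidth selection; PCO method; Martingales.

\section{Introduction}\label{section_introduction}
Let $X$ be the solution, starting from $x_0\in\R$, of
\begin{equation}\label{sde}
dX_t=b(X_t)dt+\sigma(X_t)dW_t\ ;\quad t\in[0,2T].
\end{equation}
Here $W$ is a Brownian motion, $b$ and $\sigma$ are of class $C^1$ with bounded derivatives, and $|\sigma|$ lies between two positive constants. The data are $N$ independent copies $X^1,\dots,X^N$ of $X$, and the target is the transition density $p_t$.

Fix $t_0\in(0,T)$ and a symmetric square-integrable kernel $K$, that is, an even function in $\mathbb L^1(\R)\cap\mathbb L^2(\R)$ with integral $1$. Put $K_h:=h^{-1}K(\cdot/h)$, and $Q_{\bh}:=K_{h_1}\otimes K_{h_2}$ for $\bh=(h_1,h_2)$. Marie and Sacko (2025) write $p_t$ as the ratio of
\[
s_t(x,y):=f(x)p_t(x,y)
\quad\text{to}\quad
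f(x):=\frac1{T-t_0}\int_{t_0}^Tp_\tau(x_0,x)d\tau.
\]
They estimate the numerator by
\[
\widehat s_{\bh,t}:=\frac1N\sum_{i=1}^N\Phi_{\bh,t}^i
\quad\text{with}\quad
\Phi_{\bh,t}^i(x,y):=\frac1{T-t_0}\int_{t_0}^TQ_{\bh}(X_\tau^i-x,X_{\tau+t}^i-y)d\tau,
\]
and choose a bandwidth $\widehat\bh$ in a finite grid $\HN^2$ by penalized comparison to an overfitting bandwidth $\bh_0$ (see Section \ref{section_PCO}). Their main result (Theorem 1) provides constants $\mathfrak c,\mathfrak m>0$, independent of $N$ and of $t\in[t_0,T]$, such that for all $\theta\in(0,1)$ and $\lambda>0$,
\begin{equation}\label{MS}
\|\widehat s_{\widehat\bh,t}-s_t\|^2\leqslant
(1+\theta)\min_{\bh\in\HN^2}\|\widehat s_{\bh,t}-s_t\|^2+
\frac{\mathfrak c}{\theta}\left(\|s_{\bh_0,t}-s_t\|^2+\frac{(1+\lambda)^3}{N}\right)
\end{equation}
with probability larger than $1-\mathfrak m|\HN|^2e^{-\lambda}$, where $s_{\bh,t}:=Q_{\bh}\star s_t$.

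The PCO method is due to Lacour et al. (2017). Their proof scheme has been carried over to bandwidth matrices (Varet et al. (2019)), to regression (Halconruy and Marie (2020)), to drift estimation (Marie and Rosier (2023)), and finally to (\ref{MS}). It has two stages. First, the error of the criterion is split into a degenerate U-statistic and linear terms, each of which is bounded by means of a deterministic bias or variance. Then, more concentration bounds are used to come back from these deterministic quantities to the random loss. Both stages call on the exponential inequality for U-statistics of Gin\'e et al. (2000) and Houdr\'e and Reynaud-Bouret (2003) (see Gin\'e and Nickl (2015), Theorem 3.4.8), which is itself derived from Talagrand's inequality for empirical processes.

In the present paper, the passage through the bias and the variance is removed, and the U-statistics inequality with it. The error $\widehat s_{\bh,t}-s_t$ is viewed as the endpoint of a random walk in $\mathbb L^2(\R^2)$ which starts from the bias. By convexity of the norm, this walk is unlikely ever to be much farther from $0$ than its endpoint. Moreover, the main random term in the error of the criterion is the sum of a forward and a backward martingale, both controlled by the largest norm reached by the walk. These two facts follow from one elementary lemma.

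Some ingredients are borrowed, and all of them are reproved below. The expansion of the criterion around the loss comes from Lacour et al. (2017). The kernel bounds of Proposition \ref{kernel_bounds} and the treatment of the ratio in Corollary \ref{ratio_bound} are those of Marie and Sacko (2025). The martingale structure of degenerate U-statistics is classical, and is used for instance by Houdr\'e and Reynaud-Bouret (2003). The device behind Lemma \ref{martingale_lemma}, which is to divide by a running maximum and then to sum by parts, is taken from the analysis of stochastic gradient descent by Ivgi et al. (2023) (see Lemmas 2 and 7 of the arXiv version). The contribution here is to combine them into a direct comparison of the criterion with the realized loss.

Section \ref{section_preliminaries} records what is needed about $p_t$. Section \ref{section_PCO} states the oracle inequality and its consequence for the Nadaraya-Watson estimator. The proofs are in Appendix \ref{section_proofs}.

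\medskip\noindent
{\bf Notations:}
\begin{itemize}
\item $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathbb L^2(\R^2)$ or to $\mathbb L^2(\R)$ according to the context, and $\|g\|_A:=\|g\mathbf 1_A\|$ for a Borel set $A$.
\item $\|\cdot\|_1$ is the $\mathbb L^1$-norm, $\|\cdot\|_\infty$ the supremum norm, and $\star$ the convolution.
\end{itemize}

\section{Preliminaries on $p_t$ and $s_t$}\label{section_preliminaries}
As in Marie and Sacko (2025), the transition density is controlled by Menozzi et al. (2021), Theorem 1.2(i). In dimension one, the upper bound of that theorem reads as follows. If $\sigma$ is H\"older continuous, if $\sigma^2$ lies between two positive constants, and if $|b(x)-b(y)|\leqslant C(1\vee|x-y|)$ for some $C>0$, then the transition density exists and, for $t>0$ in any bounded interval,
\[
p_t(x,y)\leqslant C_0t^{-1/2}\exp(-c_0|\vartheta_t(x)-y|^2/t)\ ;\quad(x,y)\in\R^2,
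\]
where $C_0,c_0>0$ are constants and $\vartheta$ is the flow of a mollification of $b$. A bounded Lipschitz function is H\"older continuous, so this applies to Equation (\ref{sde}). The Gaussian factor is not needed. Dropping it gives a constant $\mathfrak c_T>0$ such that, for every $t\in(0,T]$,
\begin{equation}\label{sup_bounds}
\|p_t\|_\infty\leqslant\frac{\mathfrak c_T}{\sqrt t},
\quad\text{and hence}\quad
\|f\|_\infty\leqslant\frac{2\mathfrak c_T}{\sqrt T}
\quad\text{and}\quad
\|s_t\|_\infty\leqslant\frac{2\mathfrak c_T^2}{\sqrt{Tt}}.
\end{equation}
Being bounded probability densities, $f$ and $s_t$ are square-integrable. By the Markov property, $(X_\tau,X_{\tau+t})$ has density $(x,y)\mapsto p_\tau(x_0,x)p_t(x,y)$. So, for every bounded Borel function $g$,
\begin{equation}\label{occupation}
\frac1{T-t_0}\int_{t_0}^T\E(g(X_\tau,X_{\tau+t}))d\tau=\int_{\R^2}g(x,y)s_t(x,y)dxdy.
\end{equation}
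Finally, set
\[
\kappa_t:=\max\{\|K\|^2,\|K\|_1^2\|s_t\|_\infty^{1/2}\}
\quad\text{and}\quad
\overline\kappa:=\sup_{t\in[t_0,T]}\kappa_t.
\]
By (\ref{sup_bounds}), $\overline\kappa$ is finite.

\section{Risk bounds for the PCO bandwidths selection}\label{section_PCO}
Take $h_0\in(0,1]$ with $Nh_0^2\geqslant1$, put $\bh_0:=(h_0,h_0)$, and let $\HN\subset[h_0,1]$ be finite and nonempty. The bandwidth $\widehat\bh$ of Marie and Sacko (2025) minimizes, over $\bh\in\HN^2$,
\begin{equation}\label{criterion}
\|\widehat s_{\bh,t}-\widehat s_{\bh_0,t}\|^2+\pen(\bh)
\quad\text{with}\quad
\pen(\bh):=\frac2{N^2}\sum_{i=1}^N\langle\Phi_{\bh,t}^i,\Phi_{\bh_0,t}^i\rangle.
\end{equation}
Ties may be broken by any measurable rule.

\begin{theorem}\label{oracle}
Let $t\in(0,T]$ and $\lambda>0$. With probability larger than $1-3|\HN|^2e^{-\lambda}$,
\begin{equation}\label{oracle_norm}
\|\widehat s_{\widehat\bh,t}-s_t\|\leqslant
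\min_{\bh\in\HN^2}\|\widehat s_{\bh,t}-s_t\|+3\|s_{\bh_0,t}-s_t\|+36\kappa_t\frac{1+\lambda}{\sqrt N}.
\end{equation}
On the same event, for all $\theta\in(0,1)$,
\begin{equation}\label{oracle_square}
\begin{split}
\|\widehat s_{\widehat\bh,t}-s_t\|^2&\leqslant
(1+\theta)\min_{\bh\in\HN^2}\|\widehat s_{\bh,t}-s_t\|^2\\
&\qquad+\frac{36}{\theta}\left(\|s_{\bh_0,t}-s_t\|^2+144\kappa_t^2\frac{(1+\lambda)^2}{N}\right).
\end{split}
\end{equation}
In particular, (\ref{MS}) holds for all $t\in[t_0,T]$ with $\mathfrak m=3$ and $\mathfrak c=36\max\{1,144\overline\kappa^2\}$.
\end{theorem}

\begin{remark}
The statement in Marie and Sacko (2025) leaves the range of $t$ implicit. Its proof is written for $t\in[t_0,T]$, which is also the range on which the constants above are uniform. Theorem \ref{oracle} covers $t\in(0,t_0)$ as well, with a constant $\kappa_t^2=O(t^{-1/2})$.
\end{remark}

Now, let us turn to the estimation of $p_t$ itself. The denominator $f$ is estimated by
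\[
\widehat f_\ell:=\frac1N\sum_{i=1}^N\Psi_\ell^i
\quad\text{with}\quad
\Psi_\ell^i(x):=\frac1{T-t_0}\int_{t_0}^TK_\ell(X_\tau^i-x)d\tau,
\]
and $\widehat\ell$ minimizes $\|\widehat f_\ell-\widehat f_{h_0}\|^2+2N^{-2}\sum_i\langle\Psi_\ell^i,\Psi_{h_0}^i\rangle$ over $\ell\in\HN$. For a threshold $m>0$, the adaptive Nadaraya-Watson estimator is
\[
\widehat p_t(x,y):=\frac{\widehat s_{\widehat\bh,t}(x,y)}{\widehat f_{\widehat\ell}(x)}
\mathbf 1_{\widehat f_{\widehat\ell}(x)>m/2}.
\]

\begin{corollary}\label{ratio_bound}
Let $I$ be an interval on which $f>m$. For every $t\in[t_0,T]$,
\[
\begin{split}
\E(\|\widehat p_t-p_t\|_{I\times\R}^2)\leqslant\frac{\mathfrak c'}{m^2}\bigg(&
\min_{\bh\in\HN^2}\E(\|\widehat s_{\bh,t}-s_t\|^2)+\min_{\ell\in\HN}\E(\|\widehat f_\ell-f\|^2)\\
&+\|s_{\bh_0,t}-s_t\|^2+\|K_{h_0}\star f-f\|^2+\frac{(1+\log|\HN|)^2}{N}\bigg),
\end{split}
\]
where $\mathfrak c'$ depends only on $K$, $\mathfrak c_T$, $t_0$ and $T$.
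\end{corollary}

For grids of polynomial size in $N$, this is Corollary 2 of Marie and Sacko (2025) with $\log(N)^2$ in place of $\log(N)^6$.

\appendix
\section{Proofs}\label{section_proofs}
\subsection{Proof of Theorem \ref{oracle}}
The time $t$ is fixed, and we write $s$, $s_{\bh}$, $\widehat s_{\bh}$, $\Phi_{\bh}^i$ and $\kappa$ without the index $t$. The diffusion and the kernel enter only through the following proposition, proved in Section \ref{proof_kernel_bounds}.

\begin{proposition}\label{kernel_bounds}
For all $\bh,\mathbf l\in[h_0,1]^2$ and $u\in\mathbb L^2(\R^2)$, one has $\E(\Phi_{\bh}^i)=s_{\bh}$ and
\[
\|\Phi_{\bh}^i\|\leqslant\kappa\sqrt N,\qquad
\E(\langle\Phi_{\bh}^i,u\rangle^2)\leqslant\kappa^2\|u\|^2,\qquad
|\langle\Phi_{\bh}^i,s_{\mathbf l}\rangle|\leqslant\kappa^2.
\]
\end{proposition}

The only deviation bound is the next lemma, proved in Section \ref{proof_martingale_lemma}. Its right-hand side is random: no deterministic bound on the $u_i$'s is required.

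\begin{lemma}\label{martingale_lemma}
Let $(\mathcal F_i)_{0\leqslant i\leqslant N}$ be a filtration, and let $u_i,\zeta_i$ ($1\leqslant i\leqslant N$) be random elements of a separable Hilbert space $\mathbb H$. Suppose that $u_i$ is $\mathcal F_{i-1}$-measurable, and that $\zeta_i$ is $\mathcal F_i$-measurable, independent of $\mathcal F_{i-1}$, and satisfies
\begin{equation}\label{increments}
\E(\zeta_i)=0,\qquad
\|\zeta_i\|\leqslant\frac{2\kappa}{\sqrt N},\qquad
\E(\langle\zeta_i,u\rangle^2)\leqslant\frac{\kappa^2\|u\|^2}{N^2}\ ;\quad\forall u\in\mathbb H.
\end{equation}
Then, for every $\lambda>0$, with probability larger than $1-e^{-\lambda}$,
\[
\max_{0\leqslant k\leqslant N}\left|\sum_{i=k+1}^N\langle u_i,\zeta_i\rangle\right|
\leqslant\varepsilon\max_{1\leqslant i\leqslant N}\|u_i\|,
\quad\text{where}\quad
\varepsilon:=\frac{4\kappa(1+\lambda)}{\sqrt N}.
\]
\end{lemma}

\subsubsection{Steps of the proof}\label{steps}
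In Steps 1 to 3, $\bh\in\HN^2$ is fixed. Set $L(\bh):=\|\widehat s_{\bh}-s\|$ and
\[
\xi_i:=\frac{\Phi_{\bh}^i-s_{\bh}}{N},\qquad
\eta_i:=\frac{\Phi_{\bh_0}^i-s_{\bh_0}}{N},\qquad
S_k:=s_{\bh}-s+\sum_{i=1}^k\xi_i\quad(0\leqslant k\leqslant N).
\]
Thus $S_N=\widehat s_{\bh}-s$ and $\|S_N\|=L(\bh)$. Both $\xi_i$ and $\eta_i$ are functions of $X^i$ alone. They satisfy (\ref{increments}) by Proposition \ref{kernel_bounds}, because centering at most doubles a bound on the norm and doesn't increase a second moment. Unless stated otherwise, $\mathcal F_i$ is generated by $X^1,\dots,X^i$.

\medskip\noindent
{\bf Step 1} (the walk is controlled by its endpoint). Let $e_i:=S_{i-1}/\|S_{i-1}\|$, with $e_i:=0$ if $S_{i-1}=0$. Then
\[
\|S_i\|\geqslant\langle e_i,S_i\rangle=\|S_{i-1}\|+\langle e_i,\xi_i\rangle.
\]
Summing over $i>k$ gives $\|S_k\|\leqslant L(\bh)-\sum_{i>k}\langle e_i,\xi_i\rangle$. So, by Lemma \ref{martingale_lemma}, with probability larger than $1-e^{-\lambda}$,
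\begin{equation}\label{walk}
S^*:=\max_{0\leqslant k\leqslant N}\|S_k\|\leqslant L(\bh)+\varepsilon.
\end{equation}

\medskip\noindent
{\bf Step 2} (the cross term). Since $S_N-\xi_i=S_{i-1}+(S_N-S_i)$,
\[
Z:=\sum_{i=1}^N\langle S_N-\xi_i,\eta_i\rangle
=\sum_{i=1}^N\langle S_{i-1},\eta_i\rangle+\sum_{i=1}^N\langle S_N-S_i,\eta_i\rangle.
\]
Lemma \ref{martingale_lemma} applies to the first sum, where $\|S_{i-1}\|\leqslant S^*$. In the second sum, $S_N-S_i$ is a function of $X^{i+1},\dots,X^N$ and has norm at most $2S^*$. So the lemma applies again, with the sample read in the order $X^N,\dots,X^1$. Together with (\ref{walk}), this shows that with probability larger than $1-3e^{-\lambda}$,
\begin{equation}\label{cross}
|Z|\leqslant3\varepsilon S^*\leqslant3\varepsilon(L(\bh)+\varepsilon).
\end{equation}

\medskip\noindent
{\bf Step 3} (the criterion is close to the loss). Subtract from the criterion (\ref{criterion}) a term which doesn't depend on $\bh$:
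\[
\begin{split}
\Gamma(\bh)&:=\|\widehat s_{\bh}-\widehat s_{\bh_0}\|^2+\pen(\bh)-\|\widehat s_{\bh_0}-s\|^2\\
&\phantom{:}=L(\bh)^2-2\langle S_N,\widehat s_{\bh_0}-s\rangle+\pen(\bh).
\end{split}
\]
Since $\widehat s_{\bh_0}-s=s_{\bh_0}-s+\sum_i\eta_i$,
\[
\Gamma(\bh)-L(\bh)^2=-2\langle S_N,s_{\bh_0}-s\rangle-2Z+D,
\]
where
\[
D:=\pen(\bh)-2\sum_{i=1}^N\langle\xi_i,\eta_i\rangle
=\frac2{N^2}\sum_{i=1}^N\left(\langle\Phi_{\bh}^i,s_{\bh_0}\rangle+
\langle\Phi_{\bh_0}^i,s_{\bh}\rangle-\langle s_{\bh},s_{\bh_0}\rangle\right).
\]
In the last sum, each of the three inner products is at most $\kappa^2$ in absolute value by Proposition \ref{kernel_bounds}, the third being the expectation of the first. Hence $|D|\leqslant6\kappa^2/N\leqslant\varepsilon^2$. Put
\[
\rho:=\|s_{\bh_0}-s\|+3\varepsilon.
\]
Whenever (\ref{cross}) holds, the Cauchy-Schwarz inequality gives
\begin{equation}\label{comparison}
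|\Gamma(\bh)-L(\bh)^2|\leqslant2\rho L(\bh)+7\varepsilon^2\leqslant2\rho L(\bh)+\rho^2.
\end{equation}

\medskip\noindent
{\bf Step 4} (conclusion). By a union bound, with probability larger than $1-3|\HN|^2e^{-\lambda}$, Inequality (\ref{comparison}) holds for all $\bh\in\HN^2$, and in particular for $\widehat\bh$. Since $\widehat\bh$ minimizes $\Gamma$, on this event and for every $\bh\in\HN^2$,
\[
(L(\widehat\bh)-\rho)^2\leqslant\Gamma(\widehat\bh)+2\rho^2
\leqslant\Gamma(\bh)+2\rho^2\leqslant(L(\bh)+\rho)^2+2\rho^2\leqslant(L(\bh)+2\rho)^2.
\]
Therefore $L(\widehat\bh)\leqslant L(\bh)+3\rho$, which is (\ref{oracle_norm}). Inequality (\ref{oracle_square}) follows, because for $\theta\in(0,1)$,
\[
(L(\bh)+3\rho)^2\leqslant(1+\theta)L(\bh)^2+\frac{18}{\theta}\rho^2
\quad\text{and}\quad
\rho^2\leqslant2(\|s_{\bh_0}-s\|^2+9\varepsilon^2).\quad\Box
\]

\subsubsection{Proof of Lemma \ref{martingale_lemma}}\label{proof_martingale_lemma}
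Let $r_0:=0$ and $r_i:=\max_{j\leqslant i}\|u_j\|$, and define
\[
d_i:=\frac{\sqrt N}{2\kappa}\left\langle\frac{u_i}{r_i},\zeta_i\right\rangle
\quad\text{and}\quad
M_k:=\sum_{i=1}^kd_i,
\]
with $M_0:=0$, and $u_i/r_i:=0$ if $r_i=0$. The vector $u_i/r_i$ is $\mathcal F_{i-1}$-measurable and has norm at most $1$. So, by (\ref{increments}),
\[
|d_i|\leqslant1,\qquad
\E(d_i|\mathcal F_{i-1})=0,\qquad
\E(d_i^2|\mathcal F_{i-1})\leqslant\frac1{4N}.
\]
Since $e^x\leqslant1+x+x^2$ on $[-1,1]$, successive conditioning gives
\[
\E(e^{\pm M_N})\leqslant\left(1+\frac1{4N}\right)^N\leqslant e^{1/4}.
\]
By Doob's maximal inequality for the two positive submartingales $(e^{\pm M_k})_k$,
\[
\mathbb P\left(\max_{0\leqslant k\leqslant N}|M_k|>1+\lambda\right)\leqslant2e^{1/4}e^{-1-\lambda}<e^{-\lambda}.
\]
Now, write $r_i=\sum_{j=1}^i(r_j-r_{j-1})$, a sum of nonnegative terms, and exchange the order of summation. Outside the event above, for every $k$,
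\[
\left|\sum_{i=k+1}^Nr_id_i\right|=
\left|\sum_{j=1}^N(r_j-r_{j-1})(M_N-M_{k\vee(j-1)})\right|\leqslant2(1+\lambda)r_N.
\]
As $\langle u_i,\zeta_i\rangle=2\kappa N^{-1/2}r_id_i$, this is the announced bound.\quad$\Box$

\subsubsection{Proof of Proposition \ref{kernel_bounds}}\label{proof_kernel_bounds}
The function $\Phi_{\bh}^i$ is a time average of translates of the even function $Q_{\bh}$. Translations act continuously on $\mathbb L^2(\R^2)$, so it is a well-defined random element of this space, and
\[
\|\Phi_{\bh}^i\|\leqslant\|Q_{\bh}\|=\frac{\|K\|^2}{\sqrt{h_1h_2}}\leqslant\frac{\kappa}{h_0}\leqslant\kappa\sqrt N.
\]
For $u\in\mathbb L^2(\R^2)$, the function $Q_{\bh}\star u$ is bounded and continuous, and
\begin{equation}\label{duality}
\langle\Phi_{\bh}^i,u\rangle=\frac1{T-t_0}\int_{t_0}^T(Q_{\bh}\star u)(X_\tau^i,X_{\tau+t}^i)d\tau.
\end{equation}
By (\ref{occupation}) and since $Q_{\bh}$ is even, this has expectation $\langle Q_{\bh}\star u,s\rangle=\langle u,s_{\bh}\rangle$. Thus $\E(\Phi_{\bh}^i)=s_{\bh}$. By Jensen's inequality, (\ref{occupation}) and Young's convolution inequality,
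\[
\E(\langle\Phi_{\bh}^i,u\rangle^2)\leqslant\int_{\R^2}(Q_{\bh}\star u)^2s
\leqslant\|s\|_\infty\|K\|_1^4\|u\|^2\leqslant\kappa^2\|u\|^2.
\]
Finally, (\ref{duality}) with $u=s_{\mathbf l}$ gives
\[
|\langle\Phi_{\bh}^i,s_{\mathbf l}\rangle|\leqslant\|Q_{\bh}\star Q_{\mathbf l}\star s\|_\infty
\leqslant\|K\|_1^4\|s\|_\infty\leqslant\kappa^2.\quad\Box
\]

\subsection{Proof of Corollary \ref{ratio_bound}}
Keep the notation above, and write $\widehat s:=\widehat s_{\widehat\bh}$ and $\widehat f:=\widehat f_{\widehat\ell}$. First, let $x\in I$. If $\widehat f(x)>m/2$, then $\widehat p_t-p_t=(\widehat s-s+(f-\widehat f)p_t)/\widehat f$ at $(x,y)$. Otherwise, $\widehat p_t(x,y)=0$ and $|\widehat f(x)-f(x)|>m/2$. In both cases,
\[
|\widehat p_t-p_t|\leqslant\frac2m(|\widehat s-s|+p_t|\widehat f-f|).
\]
Since $\int p_t(x,y)^2dy\leqslant\|p_t\|_\infty\leqslant\mathfrak c_T/\sqrt{t_0}$,
\begin{equation}\label{ratio}
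\|\widehat p_t-p_t\|_{I\times\R}^2\leqslant
\frac8{m^2}\left(\|\widehat s-s\|^2+\frac{\mathfrak c_T}{\sqrt{t_0}}\|\widehat f-f\|^2\right).
\end{equation}
Now, set $a:=1+\log(3|\HN|^2)$ and
\[
R:=\frac{\sqrt N}{36\overline\kappa}\left(L(\widehat\bh)-\min_{\bh\in\HN^2}L(\bh)-3\|s_{\bh_0}-s\|\right)_+.
\]
By (\ref{oracle_norm}), $\mathbb P(R>a+z)\leqslant e^{-z}$ for every $z>0$. Hence $\E(R^2)\leqslant2a^2+4$, and
\begin{equation}\label{expectation}
\E(\|\widehat s-s\|^2)\leqslant3\min_{\bh\in\HN^2}\E(L(\bh)^2)+27\|s_{\bh_0}-s\|^2+
3(36\overline\kappa)^2\frac{2a^2+4}{N}.
\end{equation}
Finally, $f$ is the time average of the densities of the $X_\tau$'s, which is the analogue of (\ref{occupation}), and $\|K_\ell\|\leqslant\|K\|\sqrt N$ for $\ell\geqslant h_0$. So the computation of Section \ref{proof_kernel_bounds} remains valid with $(\Psi_\ell^i,K_\ell,f)$ in place of $(\Phi_{\bh}^i,Q_{\bh},s)$, and with $\max\{\|K\|,\|K\|_1\|f\|_\infty^{1/2}\}$ in place of $\kappa$. Section \ref{steps} uses the model only through Proposition \ref{kernel_bounds} and the independence of the copies. Therefore, (\ref{expectation}) also holds for $\widehat f$, with this constant and the grid $\HN$. Inserting both bounds in (\ref{ratio}) proves the corollary.\quad$\Box$

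\end{document}
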